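# Sound Advantages for Bounded Ratio Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Ratio Reinforcement Learning (BRRL) improves the policy monotonically when its target ratio is computed from exact Q-values. Its implementation, Bounded Policy Optimization (BPO), instead applies a nonlinear function to a sampled return, as do many other methods. We determine which updates of this kind are sound. The score of a return may depend arbitrarily on the current return distribution, subject to shift invariance and mild regularity. We prove that exactly one of two things happens. Either the score is proportional to a supergradient of a concave, shift-equivariant functional, and it satisfies a performance difference inequality in every MDP. Or there is a fixed stopping problem on which the update converges, from every initialization, to a policy whose loss grows linearly with the horizon $H$. For scale-free scores, the alternatives are a constant fraction of the optimum at every horizon, or return $e^{-\Omega(H)}$ where the optimum is $1-e^{-\Omega(H)}$. For scores of the form $f(\text{return}-\text{critic})$, soundness reduces to a linear differential equation. With the usual mean critic, only linear and exponential scores are sound. With the soft-median critic of BPO, the sound Lipschitz scores are exactly the antiderivatives of the BRRL optimal ratio. BPO itself is unsound even with exact critics, and changing the weight in its loss repairs it.

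## 1 Introduction

Policy optimization raises the probability of actions whose sampled returns score well. In the objective of Proximal Policy Optimization (PPO) [24], the score at the start of each update is the return minus a baseline. Many methods use a nonlinear score instead, such as an elite indicator [22], a positive part [18, 20] or an exponential [19]. Weights and baselines, including medians and quantiles, are also under active study for language models [4, 13].

Ao et al. [2] gave a principled reason for nonlinearity. They solved a regularized trust-region problem with bounded ratios and found the optimal ratio $1+\epsilon\tanh((Q-\mu)/2\lambda)$, where $\mu$ is a soft median of the Q-values. They proved that this update improves the policy. Their algorithm, BPO, substitutes a sampled return for $Q$ and fits $\mu$ to sampled returns. A nonlinear function does not commute with expectation, so this changes the update even with exact critics and unlimited data. Some bias is therefore expected. The question is whether it stays on the scale of the return noise or accumulates over the horizon.

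Convergence analyses of PPO [5, 25] start from the linear score. Several works give counterexamples for particular nonlinear updates, including imitation of past successes [7] and statewise maximization of conditional value at risk [15]. Other works classify objectives. Under suitable axioms, only linear and exponential utilities are time consistent [14], can be optimized exactly by dynamic programming [17], or avoid dominated choices when decisions are taken separately [21]. These classifications concern exact consistency. They do not separate a bounded error from one that compounds, and most scores are not given as the gradient of any objective.

We characterize the scores whose error does not compound. Our contributions are as follows.

- We prove that every regular score either satisfies a performance difference inequality or fails on a fixed stopping problem (Theorem 4.1).
- For scale-free scores, we sharpen this to a constant-factor guarantee or exponentially small return (Corollary 4.2).
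- We give a finite-time guarantee for sound scores and identify their exact worst case (Corollary 4.3, Proposition 4.4).
- We find all sound monotone scores for mean, median, quantile, expectile and soft-median critics (Theorem 4.5).
- We show that the BPO loss is unsound for every choice of its parameters, and we repair it (Section 4.4).

Several ideas come from decision theory. A score is a local utility in the sense of Machina [16]. Our soundness condition is a shift-equivariant version of Afriat's inequalities [1], which we treat by linear programming duality, as in [8]. The bad MDPs are money pumps in the spirit of Green [10] and of Samuelson's repeated bet [23].

## 2 Notation

**Markov Decision Process (MDP):** We consider finite, acyclic, undiscounted MDPs with a start state $s_0$. Time is part of the state. An action produces a bounded random reward and either moves to a next state or ends the episode. The horizon $H$ is the largest number of states with more than one action that an episode can visit. We write $\eta(\pi)$ for the expected return, $\eta^*$ for its maximum, and $d_\pi(s)$ for the probability of visiting $s$.

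**Return laws:** Let $\mathcal P$ be the set of compactly supported probability laws on $\mathbb R$. For $Y\sim F$, we write $m(F)$ for the mean and $\sigma F+t$ for the law of $\sigma Y+t$. The point mass at $y$ is $\delta_y$. Under $\pi$, the return from $s$ has law $F^\pi_s$, and the return from $(s,a)$ has law $F^\pi_{s,a}$. We put $F^\pi:=F^\pi_{s_0}$.

**Score rules:** A *rule* assigns a score $u(y,F)$ to a sampled return $y$ at a state with return law $F$. We assume that $u$ is measurable in $y$, is bounded when $y$ and the support of $F$ stay in a bounded set, and satisfies
$$u(y+t,F+t)=u(y,F),\qquad \int u(y,F)\,dF(y)=0 .$$
The second condition is a normalization, and we write examples before centering. Dependence on $F$ covers any exact state critic, including a distributional one. It also covers the expected score within a finite group of rollouts from the state. Define
$$U(F,G):=\int u(y,F)\,dG(y),\qquad A^u_\pi(s,a):=U(F^\pi_s,F^\pi_{s,a}).$$
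Then $\sum_a\pi(a|s)A^u_\pi(s,a)=0$. For $u=y-m(F)$, this is the usual advantage.

The score of a loss is minus its derivative in the likelihood ratio $\rho$ at $\rho=1$. The PPO loss has score $y-m$. With exact critics, the BPO loss [2] is the expectation of
$$\Big|1+\epsilon\tanh\frac{y-\mu}{2\lambda}-\rho\Big|\,\big(|y-m|+\alpha_1\big),$$
where $m=m(F)$, $\alpha_1\ge0$, and $\mu=\mu(F)$ solves $\mathbb E_F\tanh((Y-\mu)/2\lambda)=0$. Its score is
$$u^{\rm BPO}(y,F)=\big(|y-m|+\alpha_1\big)\operatorname{sign}(y-\mu).\tag{1}$$
For $\lambda=0$, we read $\tanh(y/2\lambda)$ as $\operatorname{sign}(y)$ and take $\mu$ to be the midpoint of the medians.

**Updates:** For a tabular softmax policy with logits $\theta$ and a step size $\kappa>0$, we consider
$$\theta_{k+1}(s,a)=\theta_k(s,a)+\kappa\,d_{\pi_k}(s)\pi_k(a|s)A^u_{\pi_k}(s,a),\tag{2}$$
$$\theta_{k+1}(s,a)=\theta_k(s,a)+\kappa A^u_{\pi_k}(s,a),\tag{3}$$
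$$\pi_{k+1}(a|s)=\pi_k(a|s)\big(1+\kappa A^u_{\pi_k}(s,a)\big).\tag{4}$$
Update (2) is a gradient step on the loss, and (3) is its natural gradient version. Update (4) is used only when $\kappa|A^u_{\pi_k}|<1$ throughout. With the tanh score and $\kappa=\epsilon$, it sets each ratio to the BRRL target averaged over sampled returns. A policy is *stationary* for $u$ if $A^u_\pi(s,a)\le0$ for all $s,a$.

## 3 Overview of Contributions

**The soundness condition:** We call a rule *sound* if there are a real functional $M$ and a scale $c(F)>0$ such that, for all laws $F,G$ and shifts $t$,
$$M(F+t)=M(F)+t,\qquad M(G)\le M(F)+c(F)\,U(F,G).\tag{5}$$
We normalize $M(\delta_0)=0$. Condition (5) says that $M$ is concave under mixing of laws and that $c(F)u(\cdot,F)$ is a supergradient.

**The dichotomy:** Every stationary policy of a sound rule satisfies
$$\eta^*-\eta(\pi)\le M(F^\pi)-m(F^\pi).\tag{6}$$
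The right side depends only on the shape of the learned policy's return law. There is no sum over time steps.

Every other regular rule fails on a stopping problem. Continuing pays a positive expected reward at every step, but the rule learns to stop at once. Its return law is then the same at every horizon, while $\eta^*$ grows linearly. So no bound of the form (6) holds, for any functional $M$.

**Matching the score to the critic:** Suppose the critic $b$ solves $\mathbb E\,\psi(Y-b)=0$ and the score is $f(y-b)$, with $f$ nondecreasing. The rule is sound exactly when
$$f'=\beta_0+\beta_1f+\beta_2\psi\quad\text{for some }\beta_0\in\mathbb R,\ \beta_1,\beta_2\ge0.\tag{7}$$
For the soft median, the Lipschitz solutions have slope proportional to $1+\epsilon\tanh(y/2\lambda)$. With sampled returns, the BRRL ratio should therefore be used as the slope of the score.

**Consequences:** The table applies our results to scores computed with a critic at every state. The approximation factors assume nonnegative rewards.

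| Score | Origin | Conclusion |
|---|---|---|
| $y-m$ | PPO loss | sound, no loss |
| Equation (1) | BPO loss | linear loss |
| $\tanh((y-\mu)/2\lambda)$ | BRRL target | linear loss |
| $y-m$, clipped | advantage clipping | linear loss |
| $\operatorname{sign}(y-m)$ | PPO target in [2] | exponentially small return |
| $\mathbf 1\{y>\text{quantile}\}$ | elite selection [22] | exponentially small return |
| $(y-m)_+$ | self-imitation [18] | exponentially small return |
| $(y-\text{median})_+$ | risk-seeking gradient [20] | sound, $\eta\ge\eta^*/2$ |
| $e^{\beta(y-m)}$, $\beta>0$ | weighted regression [19] | sound |
| antiderivative of the BRRL ratio | Corollary 4.6 | sound, $\eta\ge\eta^*/(1+\epsilon)$ |

The two positive-part rules differ only in their critic. Replacing the mean by the median turns an exponential failure into a factor of two.

## 4 Method

### 4.1 Certificates and Traps

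A *certificate* on a shift-invariant set $\mathcal R\subseteq\mathcal P$ is a pair $(M,c)$ that satisfies (5) for all $F,G\in\mathcal R$. A rule is thus sound when it has a certificate on $\mathcal P$.

We say that $U$ is *continuous at* $(F,G)$ if $U(F_n,G_n)\to U(F,G)$ whenever $F_n\to F$ and $G_n\to G$ weakly, with supports in a common bounded set. Write $\operatorname{conv}\mathcal R$ for the finite mixtures of laws in $\mathcal R$. A nonempty shift-invariant set $\mathcal R$ is *regular* if each $F\in\mathcal R$ has two properties.

- **(R1)** $u(y,F)<0$ for all sufficiently negative $y$.
- **(R2)** There is $q_F>0$ such that $U$ is continuous at $((1-q)F+qG,\,G')$ for all $q\in[0,q_F]$ and $G,G'\in\operatorname{conv}\mathcal R$.

The rule is *regular* if $\mathcal P$ is regular, that is, if $U$ is continuous and very low returns are discouraged. Smaller regular sets let us treat discontinuous scores such as (1).

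In a *stopping problem*, each state has an action *stop*, which pays a random reward and ends the episode. During the first $H$ steps there is also an action *continue*. Unreachable states are discarded. The problem *traps* $u$ if stopping everywhere is the only stationary policy, and each of (2)–(4) converges to it from every fully supported policy and for every admissible step size.

We call $u$ *trapped* if there are constants $B,g>0$ and a single time-homogeneous finite stopping problem such that:

- all rewards lie in $[-B,B]$;
- continuing has expected reward $g$ at every state;
- the problem traps $u$ at every horizon $H$.

In that case the learned return is at most $B$, whereas $\eta^*\ge gH-B$.

**Theorem 4.1 (Dichotomy).** *Let $u$ be a rule.*

*(i) If $u$ is sound, then in every MDP and for all policies $\pi,\pi'$,*
$$\eta(\pi')\le M(F^\pi)+\mathbb E_{\pi'}\Big[\sum_h c(F^\pi_{s_h})\,A^u_\pi(s_h,a_h)\Big].\tag{8}$$
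*In particular, every stationary policy satisfies (6), and $u$ is not trapped.*

*(ii) If there is a regular set on which $u$ has no certificate, then $u$ is trapped.*

*Hence every regular rule is either sound or trapped, and never both.*

The proof is in Appendices A.1 and A.2. For the linear score, (8) is the performance difference lemma [11], which underlies trust-region guarantees.

### 4.2 Performance Guarantees

A rule is *scale-free* if, for some $\nu\ge0$, we have $u(\sigma y,\sigma F)=\sigma^\nu u(y,F)$ for all $\sigma>0$. For these rules the failure occurs even when the total reward lies in $[0,1]$.

**Corollary 4.2 (Constant factor or exponential failure).** *Let $u$ be scale-free.*

*(i) If $u$ is sound, there is $C<\infty$ such that $\eta(\pi)\ge\eta^*/C$ for every stationary policy of every MDP with nonnegative rewards.*

*(ii) Suppose there is a regular set, closed under positive scaling, on which $u$ has no certificate. Then there is $\omega>0$ with the following property. For every $H\ge1$, some stopping problem of horizon $H$, with only a terminal reward in $[0,1]$, traps $u$ and satisfies*
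$$\lim_k\eta(\pi_k)\le2e^{-\omega H},\qquad \eta^*\ge1-2e^{-\omega H}.$$

The proof is in Appendix A.3. The guarantee for sound rules does not require the iterates to converge. The statewise experts argument of [6] applies directly to (8).

**Corollary 4.3 (Finite-time guarantee).** *Let $u$ be sound, and consider an MDP with at most $N$ actions per state in which $|c(F^\pi_s)A^u_\pi(s,a)|\le B$ for all $\pi,s,a$. Run (3) from the uniform policy, with step size $c(F^{\pi_k}_s)B^{-1}\sqrt{2\log N/K}$ at state $s$. Then*
$$\frac1K\sum_{k=0}^{K-1}M(F^{\pi_k})\ge\eta^*-HB\sqrt{\frac{2\log N}{K}} .$$

The bound (6) is also exact. Let $W(F)$ be the supremum of $\eta^*$ over all MDPs that have a stationary policy with return law $F$.

**Proposition 4.4 (Exact worst case).** *For a regular sound rule, $W$ is the smallest normalized certificate functional. If $t\mapsto U(F,F+t)$ is differentiable at $0$ for every $F$, it is the only one.*

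Both results are proved in Appendix A.4.

### 4.3 Matching the Score to the Critic

Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing, negative on $(-\infty,0)$ and positive on $(0,\infty)$. Assume it is bounded or strictly increasing, and put $\Psi(y)=\int_0^y\psi$. The critic $b(F)$ is the midpoint of the minimizers of $\mathbb E_F\Psi(Y-b)$. This includes means, quantiles, expectiles, Huber estimates and soft medians.

**Theorem 4.5 (All sound scores for a given critic).** *Let $f:\mathbb R\to\mathbb R$ be nondecreasing and nonconstant. The rule $f(y-b(F))$ is sound if $f$ is locally absolutely continuous and satisfies (7) almost everywhere. Otherwise it is trapped. In the latter case, the conclusion of Corollary 4.2(ii) also holds if the rule is scale-free and $f$ is nonconstant on every neighborhood of $0$.*

The proof is in Appendix A.5. No continuity of $f$ is assumed. For the two critics used in BPO, the theorem reads as follows.

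**Corollary 4.6 (Mean and median critics).** *Up to a positive factor and an additive constant, the sound nonconstant, nondecreasing scores are as follows.*

*(i) For the mean critic, they are $f(y)=y$ and $f(y)=e^{\beta y}$ with $\beta>0$.*

*(ii) For the soft-median critic with $\lambda\ge0$, the Lipschitz ones are*
$$f_\epsilon(y)=\int_0^y\Big(1+\epsilon\tanh\frac z{2\lambda}\Big)dz,\qquad0\le\epsilon\le1.\tag{9}$$
*For the score (9), every stationary policy, with return $R$, satisfies*
$$\eta^*-\eta(\pi)\le\epsilon\,\mathbb E_\pi|R-\eta(\pi)|.$$
*If rewards are nonnegative, it also satisfies $\eta(\pi)\ge\eta^*/(1+\epsilon)$.*

The proof is in Appendix A.6. The certificate for (9) is
$$M(F)=m(F)+\epsilon\min_b\mathbb E_F\Psi(Y-b),\qquad c\equiv1,$$
which is the mean plus a multiple of the critic's own loss. It is a risk-seeking optimized certainty equivalent [3].

### 4.4 Revisiting the BPO Objective

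**Corollary 4.7.** *The BPO score (1) is trapped for all $\lambda\ge0$ and $\alpha_1\ge0$. For $\lambda=\alpha_1=0$, the conclusion of Corollary 4.2(ii) holds. Moreover, any rule is trapped if $u(\cdot,F)$ is bounded above for some $F$ in a regular set.*

The proof is in Appendix A.7. The last statement shows that, under regularity, no bounded target ratio can serve as the score of a sampled return.

To repair BPO, keep its target and replace the weight $|y-m|+\alpha_1$ by $|f_{\epsilon'}(y-\mu)|$, for any $\epsilon'\in[0,1]$. The score becomes $f_{\epsilon'}(y-\mu)$, which is sound. The choice $\epsilon'=0$ gives the weight $|y-\mu|$ and removes the bias altogether. The mean-critic variant tested in [2] also has a linear score when $\alpha_1=0$.

**Remark 4.8 (Scope).** The theorems of [2] about exact Q-values are unaffected. Our results concern Monte Carlo returns and a critic at each state, and the traps use randomness in the environment. Methods with one baseline per complete response correspond to $H=1$. We prove convergence to the traps but do not bound its speed.

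## 5 A Worked Example

We give an explicit trap for BPO with $\alpha_1=0$ and $0<\lambda\le\frac12$. This includes the values used in [2].

There is one state per time step. Stopping pays $Y\sim F$, which equals $0,1,20$ with probabilities $0.6,0.2,0.2$. Continuing pays $0,31,-29$ with probabilities $\frac12,\frac14,\frac14$. Stopping at once earns $4.2$, and $\eta^*=4.2+H/2$.

Let $G=\frac12(F+31)+\frac12(F-29)$. Continuing once and then stopping has return law $C=\frac12(F+G)$. Mixing the two actions gives the laws $F'=(1-q)F+qG$ with $q\in[0,\frac12]$, whose means are $m=4.2+q$.

The soft median of $F'$ lies in $(0,1)$. Indeed, $\mathbb E_{F'}\tanh((Y-b)/2\lambda)$ is positive at $b=0$, and at $b=1$ it is at most
$$(1-q)(0.2-0.6\tanh1)+\tfrac q2(1-\tanh10)<0 .$$
For $y\ne\mu$, the score (1) equals $y-m+2(m-y)\mathbf 1\{\mu<y<m\}$. The only atom in $(\mu,m)$ is $1$, which has mass $0.2$ under $F$ and none under $G$. Therefore
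$$U(F',F)-U(F',C)=\tfrac12\big(-1+0.4(m-1)\big)\ge0.14 .$$
No atom lies at $\mu$, so $U$ is continuous at these pairs. By Lemma A.2 below, BPO converges to stopping at once, at every horizon.

For $H=1$, this is a bandit with arms $F$ and $C$. The BPO loss is convex in the probability of continuing and has positive derivative at the current policy. So every update that lowers the loss also lowers the expected return, however many epochs it uses.

## 6 Conclusion

We characterized the regular score rules whose stationary policies admit a guarantee in terms of their return law alone. They are exactly the rescaled supergradients of concave, shift-equivariant functionals. Every other regular rule fails on a stopping problem. The characterization pairs each critic with a small family of scores, and for the soft median this family recovers the BRRL ratio as a slope. Bootstrapped returns and restricted policy classes are not covered by the classification and remain open.

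## A Appendix

### A.1 Proof of Theorem 4.1(i)

Drop the superscript $\pi$, and give the end of the episode the return law $\delta_0$. The law $F_{s,a}$ is the mixture of $F_{s'}+r$ over the outcome $(r,s')$ of $(s,a)$. By (5),
$$r+M(F_{s'})\le M(F_{s,a})+c(F_{s,a})\,U(F_{s,a},F_{s'}+r).$$
The last term has expectation zero, because $U(F_{s,a},F_{s,a})=0$. Applying (5) again gives
$$\mathbb E[r+M(F_{s'})\mid s,a]\le M(F_{s,a})\le M(F_s)+c(F_s)A^u_\pi(s,a).$$
Sum this inequality along an episode of $\pi'$. The $M$ terms telescope and $M(\delta_0)=0$, which proves (8). For stationary $\pi$ and optimal $\pi'$, we obtain (6).

If $u$ were trapped, the stopping policy would be stationary with the same return law $F$ for every $H$. Then $gH-B\le M(F)$ for all $H$, which is impossible. ∎

### A.2 Proof of Theorem 4.1(ii)

A *pump* in $\mathcal R$ consists of laws $F_1,\dots,F_n\in\mathcal R$, a number $g_0>0$, and finitely supported distributions $P_i$ on pairs $(t,j)\in\mathbb R\times\{1,\dots,n\}$, such that for every $i$,
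$$\mathbb E_{P_i}[t]=g_0,\qquad U(F_i,G_i)<0,\quad\text{where }G_i:=\sum_{t,j}P_i(t,j)\,(F_j+t).\tag{10}$$

**Lemma A.1.** *A shift-invariant set satisfying (R1) has a certificate or contains a pump.*

*Proof.* Let $\mathcal Z$ be the mean-zero laws in $\mathcal R$. Introduce unknowns $v_F\in\mathbb R$ and $c_F\ge0$ for $F\in\mathcal Z$, with the constraints
$$v_G+t\le v_F+c_F\,U(F,G+t)\qquad(F,G\in\mathcal Z,\ t\in\mathbb R).\tag{11}$$

*Case 1: every finite subsystem is feasible.* Fix $F_0\in\mathcal Z$. The constraints involve only differences of the $v_F$, so we may require $v_{F_0}=0$. By (R1) and compactness of supports, each $F$ has a number $\tau_F<0$ for which
$$U(F,F+\tau_F),\qquad U(F,F_0+\tau_F),\qquad U(F_0,F+\tau_F)$$
are all negative. The three corresponding constraints force
$$0\le c_F\le\frac{\tau_F}{U(F,F+\tau_F)},\qquad|v_F|\le|\tau_F|.$$
Any finite subsystem can be enlarged by these constraints for the laws it mentions. It therefore has a solution in the product of these compact boxes. Each constraint defines a closed set, so Tychonoff's theorem gives a solution of all of (11).

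Put $M(F+t)=v_F+t$ and $c(F+t)=c_F$. Shift invariance of $u$ gives (5) on $\mathcal R$. Taking $G=F+1$ shows that $c(F)>0$.

*Case 2: some finite subsystem is infeasible.* View each of its constraints as an edge $e=(F,G,t)$ from $F$ to $G$. Farkas' lemma gives weights $w_e\ge0$ such that inflow equals outflow at every vertex, and
$$\sum_{e=(F,G,t)}w_e\,U(F,G+t)\le0\ \text{ for each fixed }F,\qquad\sum_ew_et_e>0.$$
The support of a circulation is a disjoint union of strongly connected components. Keep one component on which $\sum w_et_e>0$, and call its vertices $F_1,\dots,F_n$. By (R1), each vertex has a loop $(F_i,F_i,\tau_i)$ with $U(F_i,F_i+\tau_i)<0$. Add a small weight to these loops. The circulation and the positive total are preserved, and all the vertex inequalities become strict.

Normalize the outgoing weights to obtain $P_i$. The resulting chain is irreducible, and its invariant distribution is proportional to the outflows. Its mean reward $g_0$ is therefore positive. The Poisson equation
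$$\mathbb E_{P_i}[t+\chi_j]=\chi_i+g_0$$
has a solution $\chi\in\mathbb R^n$. Replace $F_i$ by $F_i-\chi_i$, and replace the reward $t$ on an edge from $i$ to $j$ by $t+\chi_j-\chi_i$. Both $F_i$ and $G_i$ shift by $-\chi_i$, so $U(F_i,G_i)$ is unchanged. Now (10) holds. ∎

**Lemma A.2.** *In a stopping problem, let $S_s$ be the law of the stopping reward at $s$, and let $C_s$ be the return law of continuing once and then stopping. Suppose that, at every state with two actions and for every mixture $F'$ of $S_s$ and $C_s$, the function $U$ is continuous at $(F',S_s)$ and $(F',C_s)$, and*
$$U(F',S_s)>U(F',C_s).$$
*Then the problem traps $u$.*

*Proof.* At a state $s$, let $x$ be the probability of continuing, and let
$$\Delta=A^u_\pi(s,\text{stop})-A^u_\pi(s,\text{continue}).$$
The two advantages are $x\Delta$ and $-(1-x)\Delta$. If all later states stop, then $\Delta>0$, and stationarity at $s$ is equivalent to $x=0$. Backward induction shows that stopping everywhere is the unique stationary policy.

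For convergence, put $z_k=\log(x_k/(1-x_k))$ and $d_k=d_{\pi_k}(s)$. Updates (2) and (3) give, respectively,
$$z_{k+1}-z_k=-2\kappa d_kx_k(1-x_k)\Delta_k,\qquad z_{k+1}-z_k=-\kappa\Delta_k.$$
In (4), both multipliers lie in $(0,2)$, so $z_{k+1}-z_k\le-\kappa\Delta_k/2$ whenever $\Delta_k>0$.

We first show that $\sum_kd_k=\infty$ at every state under (2). This holds at $s_0$. Suppose it holds at $s$ but $\sum_kd_kx_k<\infty$. Since $\Delta_k$ is bounded, $z_k$ has a finite limit. Then $x_k$ is bounded away from zero, a contradiction. Hence $\sum_kd_kx_k=\infty$, and the claim passes to every successor of $s$.

Now use backward induction, and suppose that $x_k\to0$ at all later states. The return law of continuing at $s$ then converges to $C_s$. Along any subsequence on which $x_k$ converges, continuity gives a positive limit for $\Delta_k$. Thus $\liminf_k\Delta_k>0$.

Under (3) and (4), this gives $z_k\to-\infty$. Under (2), $z_k$ is eventually decreasing. A finite limit would keep $x_k(1-x_k)$ bounded away from zero and contradict $\sum_kd_k=\infty$. So $x_k\to0$ in every case. ∎

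*Proof of Theorem 4.1(ii).* Lemma A.1 gives a pump. Build a stopping problem on the states $1,\dots,n$, starting at $1$. Stopping at $i$ pays a draw from $F_i$. Continuing at $i$ has two outcomes:

- with probability $1-q$, it pays $0$ and stays at $i$;
- with probability $q$, it draws $(t,j)\sim P_i$, pays $t$ and moves to $j$.

Every continuation has expected reward $g=qg_0$. At every time step, $S_i=F_i$ and $C_i=(1-q)F_i+qG_i$. Their mixtures are $F'=(1-q')F_i+q'G_i$ with $0\le q'\le q$, and
$$U(F',S_i)-U(F',C_i)=q\,\big[U(F',F_i)-U(F',G_i)\big].\tag{12}$$
By (R2), the bracket tends to $-U(F_i,G_i)>0$ as $q'\to0$. Choose $q\le\min_iq_{F_i}$ so small that it is positive for all $i$ and all $q'\le q$. This choice does not depend on $H$, and Lemma A.2 applies. ∎

### A.3 Proof of Corollary 4.2

(i) Apply (5) with $F=\delta_0$ and $G=\delta_y$. With $C=c(\delta_0)u(1,\delta_0)$, we get $y\le Cy^\nu$ for all $y>0$, which forces $\nu=1$. Also $u(0,\delta_0)=0$. So (5) at $\delta_0$ gives $M(G)\le C\,m(G)$ for every law $G$ on $[0,\infty)$. Now apply (6).

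(ii) We run the pump with proportional stakes, as in Kelly betting [12]. Take a pump from Lemma A.1, and let $B$ bound its rewards and the supports of the $F_i$ in absolute value. Let
$$0<\zeta\le\min\{1/(2B),\,g_0/(4B^2)\},\qquad\sigma(w)=\zeta w(1-w).$$
The states are pairs $(i,w)$ with $w\in(0,1)$. Stopping pays $w+\sigma(w)Y$ with $Y\sim F_i$. Continuing pays nothing. With probability $1-q$ it keeps the pair unchanged. Otherwise it draws $(t,j)\sim P_i$ and moves to $(j,w')$, where $w'=w+\sigma(w)t$.

Only finitely many states are reachable within $H$ steps. Each stopping reward $R$ lies in $[0,1]$ and satisfies $R\le2w$ and $1-R\le2(1-w)$.

Subtract $w$ from the returns at $(i,w)$ and divide by $\sigma(w)$. This preserves the sign and continuity of $U$. The stopping law becomes $F_i$. The law of continuing once becomes $(1-q)F_i+qG_i^w$, where
$$G_i^w=\sum_{t,j}P_i(t,j)\Big(\frac{\sigma(w')}{\sigma(w)}F_j+t\Big),\qquad\frac{\sigma(w')}{\sigma(w)}=(1+\zeta(1-w)t)(1-\zeta wt).$$
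We have $G_i^w\in\operatorname{conv}\mathcal R$, and $G_i^w\to G_i$ weakly as $\zeta\to0$, uniformly in $w$. By continuity at $(F_i,F_i)$ and $(F_i,G_i)$, the bracket in (12) remains positive with $G_i^w$ in place of $G_i$, for all $w$, once $q$ and $\zeta$ are small. Property (R2) supplies the continuity needed in Lemma A.2. Hence the problem traps $u$.

Now consider the policy that always continues, and let $L(w)=(1-w)/w$. Then
$$\frac{L(w')}{L(w)}=1-\frac{\zeta t}{1+\zeta(1-w)t}\le1-\zeta t+2\zeta^2B^2 .$$
Each step therefore multiplies $\mathbb EL$ by at most $1-q\zeta g_0/2$. Set $\omega=q\zeta g_0/4$ and start from $w_0=e^{-\omega H}$. Then
$$\mathbb E[1-w_H]\le\mathbb EL(w_H)\le e^{-2\omega H}/w_0=e^{-\omega H}.$$
Thus $\eta^*\ge1-2e^{-\omega H}$, while stopping at once pays at most $2e^{-\omega H}$. ∎

### A.4 Proofs of Corollary 4.3 and Proposition 4.4

*Corollary 4.3.* Fix $s$, and put $g_k(a)=c(F^{\pi_k}_s)A^u_{\pi_k}(s,a)$ and $\kappa=B^{-1}\sqrt{2\log N/K}$. Each $g_k$ has mean zero under $\pi_k(\cdot|s)$. Hoeffding's lemma gives
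$$\log\sum_a\pi_k(a|s)e^{\kappa g_k(a)}\le\kappa^2B^2/2.$$
Since $\pi_K(a|s)\le1$ and $\pi_0(a|s)\ge1/N$, every action satisfies
$$\sum_{k<K}g_k(a)\le\frac{\log N}\kappa+\frac{\kappa KB^2}2=B\sqrt{2K\log N}.$$
Average (8) over $k$, with $\pi'$ optimal. States with one action contribute zero, and an episode visits at most $H$ others. ∎

*Proposition 4.4.* An MDP with one action gives $W\ge m$. Theorem 4.1 gives $W\le M$ for every normalized certificate. So $W$ is finite and $W(\delta_0)=0$. Adding an initial reward shows that $W(F+t)=W(F)+t$. Entering one of two MDPs at random shows that $W$ is concave.

Suppose $U(F,G)\le0$, and take any MDP with a stationary policy whose return law is $G$. Add a new start state at which one can either enter this MDP or stop with a draw from $F$. Stopping there is stationary, and the optimal value has not decreased. Hence $W(G)\le W(F)$.

Thus $F$ maximizes the concave function $W$ subject to the affine constraint $U(F,\cdot)\le0$. Slater's condition holds by (R1). The Lagrange multiplier theorem gives $c(F)\ge0$ with $W(G)\le W(F)+c(F)U(F,G)$ for all $G$. Taking $G=F+1$ shows that $c(F)>0$. So $W$ is the smallest normalized certificate functional.

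For uniqueness, every certificate satisfies
$$t\le c(F)\,U(F,F+t)\quad\text{for all }t,\tag{13}$$
with equality at $t=0$. Under differentiability, this determines $c(F)$. Put $F_q=(1-q)\delta_0+qG$. By (5),
$$M(F_{q'})-M(F_q)\le(q'-q)\,\ell(q),\qquad\ell(q):=c(F_q)\big[U(F_q,G)-U(F_q,\delta_0)\big].$$
So $\ell$ is nonincreasing, and upper and lower Riemann sums give $M(G)=\int_0^1\ell$. The right side does not depend on the certificate. ∎

### A.5 Proof of Theorem 4.5

Write $k_F(b)=\mathbb E_F\psi(Y-b)$. By convexity of $\Psi$, this function is nonnegative for $b<b(F)$ and nonpositive for $b>b(F)$. Adding a constant to $f$, or multiplying it by a positive constant, affects neither soundness nor the form of (7).

**Sufficiency.** Suppose $\beta_1=0$. Since $f$ is nondecreasing and nonconstant, and $\psi$ takes negative values, we have $\beta_0>0$. Normalize so that $f(y)=y+\beta_2\Psi(y)$, and set
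$$M(F)=m(F)+\beta_2\min_b\mathbb E_F\Psi(Y-b).\tag{14}$$
Using $b=b(F)$ in the minimum for $G$ gives $M(G)\le M(F)+U(F,G)$.

Suppose $\beta_1>0$. Add a constant to $f$ so that $\beta_0=0$. Then $f>0$. Indeed, if $\beta_2=0$, it is an increasing exponential. If $\beta_2>0$, then $\beta_1f\ge-\beta_2\psi>0$ almost everywhere on the negative axis, and $f$ is nondecreasing. Normalize $f(0)=1$. For almost every $b$,
$$\frac d{db}\Big[e^{\beta_1b}\,\mathbb E_Ff(Y-b)\Big]=-\beta_2e^{\beta_1b}k_F(b).$$
So $b(F)$ minimizes the bracket. Call the minimum $Z(F)>0$, and put $M=\beta_1^{-1}\log Z$. This functional is shift-equivariant. Using $\log x\le x-1$, and then $b=b(F)$ in the minimum for $G$, we get
$$M(G)-M(F)\le\frac{Z(G)-Z(F)}{\beta_1Z(F)}\le\frac{U(F,G)}{\beta_1\mathbb E_Ff(Y-b(F))}.$$
The rule is therefore sound in both cases.

**A regular set.** Let $\mathcal D$ be the laws with a $C^\infty$ density that is supported on a compact interval and positive in its interior. Let $\mathcal R$ consist of those $F\in\mathcal D$ for which $f(\cdot-b(F))$ is nonconstant on that interior. Monotonicity of $f$ gives (R1).

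For (R2), let $F\in\mathcal D$ have support $[l,r]$. The function $k_F$ is continuous, and $k_F(l)>0>k_F(r)$. It is strictly decreasing on $[l,r]$, because $\psi$ changes sign at $0$ and the density is positive. Let $F'=(1-q)F+qG$ with $G\in\operatorname{conv}\mathcal D$.

- If $\psi$ is bounded, $k_{F'}$ has the same properties for all $q$ below a threshold that does not depend on $G$.
- If $\psi$ is strictly increasing, then $\Psi$ is strictly convex.

In both cases the critic's minimizer at $F'$ is unique, so $b$ is continuous at $F'$. The function $f$ has only countably many discontinuities, and laws in $\operatorname{conv}\mathcal D$ have no atoms. The continuous mapping theorem now gives (R2).

**The differential equation.** By Theorem 4.1(ii), it remains to derive (7) from a certificate on $\mathcal R$. The linear algebra in this step resembles Osband's principle for scoring functions [9].

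Let $\mathcal R_0=\{F\in\mathcal R:b(F)=0\}$. For $F\in\mathcal R_0$ with density $p$, define
$$j_F(t)=\mathbb E_Ff(Y+t),\qquad I_F=j_F(0),\qquad D_F=j_F'(0)=-\int fp'.$$
Inequality (13) gives $c(F)D_F=1$, so $D_F>0$. Add the instances of (5) for the pairs $(F,G+t)$ and $(G,F-t)$. For $F,G\in\mathcal R_0$, this gives
$$\frac{j_G(t)-I_F}{D_F}+\frac{j_F(-t)-I_G}{D_G}\ge0\quad\text{for all }t.\tag{15}$$
If $I_F=I_G$, equality holds at $t=0$. Differentiating there gives $D_G/D_F=D_F/D_G$, and hence $D_F=D_G$.

Let $\varphi\in C_c^\infty(\mathbb R)$ satisfy $\int\varphi=\int\varphi\psi=\int\varphi f=0$. Choose an open interval that contains $0$ and the support of $\varphi$, and on which $f$ is nonconstant. There is a density $p$ in $\mathcal R_0$ supported on its closure: mix two positive smooth densities on the interval whose $\psi$-integrals have opposite signs. For small $q>0$, the density $p+q\varphi$ also lies in $\mathcal R_0$ and has the same value of $I$. It therefore has the same value of $D$, so $\int f\varphi'=0$.

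A linear functional that vanishes on the common kernel of three linear functionals is a linear combination of them. Thus $f'=\beta_0+\beta_1f+\beta_2\psi$ in the sense of distributions. The right side is locally bounded and $f$ is monotone, so $f$ is locally absolutely continuous.

**The signs.** Suppose first that $I$ is constant on $\mathcal R_0$. The same perturbation shows that $\int\varphi=\int\varphi\psi=0$ implies $\int\varphi f=0$. So $f$ is almost everywhere a nonconstant affine function of $\psi$, and we may take $\beta_2=0$. Then $f'$ is a positive multiple of $e^{\beta_1y}$. If $\beta_1<0$, each $j_F$ is strictly concave, which contradicts (13).

Otherwise, choose $F,G\in\mathcal R_0$ with $I_F\ne I_G$. On $\mathcal R_0$ we have $D=\beta_0+\beta_1I$. At $t=0$, inequality (15) becomes
$$\beta_1(I_G-I_F)^2/(D_FD_G)\ge0,$$
so $\beta_1\ge0$.

Let $\Phi_t$ be the flow of $\dot x=\beta_0+\beta_1x$. Its velocity is positive at both $I_F$ and $I_G$. Hence there is $t\ne0$ with $\Phi_t(I_G)=I_F$ and $\Phi_{-t}(I_F)=I_G$. Variation of constants gives
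$$j_G(t)=\Phi_t(I_G)+\beta_2\int_0^te^{\beta_1(t-z)}\,\mathbb E_G\psi(Y+z)\,dz .$$
The integral is positive for either sign of $t$, because $\mathbb E_G\psi(Y+z)$ has the sign of $z$. If $\beta_2<0$, it follows that $j_G(t)<I_F$. In the same way, $j_F(-t)<I_G$. This contradicts (15), so $\beta_2\ge0$.

Finally, if $f$ is nonconstant on every neighborhood of $0$, then $\mathcal R=\mathcal D$. This set is closed under scaling, so Corollary 4.2(ii) gives the last assertion. ∎

### A.6 Proof of Corollary 4.6

(i) Here $\psi(y)=y$. If $\beta_1=0$, then $f'=\beta_0+\beta_2y$. If $\beta_1>0$, then $f'=Ce^{\beta_1y}-\beta_2/\beta_1$ for some constant $C$. In both cases, $f'\ge0$ as $y\to-\infty$ forces $\beta_2=0$. The remaining solutions are the stated ones.

(ii) Suppose $\beta_1>0$, and normalize as in Appendix A.5. Then $(e^{-\beta_1y}f)'=\beta_2e^{-\beta_1y}\psi\ge0$ for $y>0$. So $f(y)\ge e^{\beta_1y}$ there, and $f$ is not Lipschitz.

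If $\beta_1=0$, monotonicity is equivalent to $\beta_2\le\beta_0$. This gives (9), with certificate (14) and $\beta_2=\epsilon$. Since $\Psi(y)\le|y|$, inequality (6) gives
$$\eta^*-\eta(\pi)\le\epsilon\,\mathbb E_\pi|R-b|\quad\text{for every }b.$$
Take $b=\eta(\pi)$ for the first bound and $b=0$ for the second. ∎

### A.7 Proof of Corollary 4.7

If $u(\cdot,F)$ is bounded above, then (13) fails for large $t$. There is no certificate on a regular set containing $F$, and Theorem 4.1(ii) applies.

For BPO, the set $\mathcal D$ of Appendix A.5 is regular. Property (R1) is immediate from (1). For (R2), the mean is continuous, and $\mu$ is continuous at the required mixtures by Appendix A.5. The score is jointly continuous in $(y,m,\mu)$ except where $y=\mu$, which has probability zero.

Choose $F\in\mathcal D$ with $\mu(F)<m(F)$. For example, take support $[0,L+1]$, with mass at least $0.8$ on $[0,1]$ and at least $0.1$ on $[L,L+1]$. As $L$ grows, $\mu$ stays bounded and $m\ge L/10$.

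Write the score (1) as $y-m+\chi(y)$, where
$$\chi(y)=\begin{cases}-\alpha_1,&y<\mu,\\ \alpha_1+2(m-y),&\mu<y<m,\\ \alpha_1,&y\ge m.\end{cases}$$
Then
$$U(F,F+t)=t+\mathbb E_F\chi(Y+t)-\mathbb E_F\chi(Y).$$
Suppose (13) holds. Since $\chi$ is bounded, letting $t\to\pm\infty$ forces $c(F)=1$. Letting $t\to-\infty$ again gives $\mathbb E_F\chi(Y)\le-\alpha_1$. But $\chi\ge-\alpha_1$ almost surely, with strict inequality on $(\mu,m)$, an interval of positive probability. This is a contradiction.

So BPO has no certificate on $\mathcal D$ and is trapped. When $\lambda=\alpha_1=0$, it is also scale-free, and Corollary 4.2(ii) applies. ∎
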